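# Markov Chains of Infinite Order and the Shape of the Bins: A Sharp Convergence Theorem for the Adaptive Integration Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive integration biases a Monte Carlo simulation with forces averaged, bin by bin, over its entire past. We determine the convex bins for which the method has a unique fixed point, and converges to it almost surely, for every potential. With one or two order parameters, bins of every shape and size have this property. With three or more, only ellipsoids do, and with cubic bins the outcome can be random. For one order parameter we also find the exact rate at which the estimate converges to the true free energy at the grid points. This rate is slower than $t^{-1/2}$ when a bin conceals a sufficiently deep well.

## 1 Introduction

A simulation can be helped over its free energy barriers by a bias learned from its own history. The adaptive integration method of Fasnacht, Swendsen, and Rosenberg [1], like the adaptive biasing force method of Darve and Pohorille [2], learns this bias by thermodynamic integration. The forces are usually accumulated in a histogram whose bins are fixed before the free energy is known. We ask which bins can be trusted in that situation.

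We measure energies in units of $k_BT$. Let $\pi\propto e^{-U}$ be the Boltzmann distribution on a measurable space $\mathcal X$. Let $\lambda$ be a vector of $d$ order parameters, with values in a bounded region of $\mathbb R^d$. Its density under $\pi$ is $e^{-F}$, and we take the free energy $F$ to be $C^1$ up to the boundary. We assume that a bounded instantaneous force $f$ is available, with

$$
\mathbb E_\pi[\,f\mid\lambda=z\,]=\nabla F(z). \tag{1}
$$

When $\lambda$ is a subset of the coordinates, $f=\nabla_\lambda U$.

Divide the range of $\lambda$ into bins $C_1,\dots,C_K$. In bin $k$, forces are collected over a *window* $W_k$, a compact convex set with interior that lies in $C_k$ apart from its boundary. Ordinarily the window is the whole bin. Let $w_k$ be the indicator of $S_k=\{x:\lambda(x)\in W_k\cap C_k\}$. After the states $X_1,\dots,X_t$, the estimated mean force is

$$
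a_k(t)=\frac1{N_k(t)}\sum_{s=1}^t w_k(X_s)f(X_s),\qquad N_k(t)=\sum_{s=1}^t w_k(X_s), \tag{2}
$$

with $a_k(t)=a_k(0)$ until the first visit. The vector $a=(a_1,\dots,a_K)$ defines a bias and a biased distribution,

$$
V_a(z)=c_k(a)+a_k\cdot z\quad(z\in C_k),\qquad \pi_a\propto e^{V_a(\lambda)}\,\pi. \tag{3}
$$

For $d=1$, the offsets $c_k$ are chosen so that $V_a$ is the integral of the force histogram. For $d\ge2$, the affine pieces cannot in general be joined continuously. We then allow any offsets that are Lipschitz in $a$, such as those of a least-squares matching. The next move is made with the current estimate. For a symmetric proposal, it is accepted with probability

$$
\min\bigl\{1,\ \exp[\,U(x)-U(y)+V_a(\lambda(y))-V_a(\lambda(x))\,]\bigr\}, \tag{4}
$$

so jumps in $V_a$ cause no difficulty.

Through Eqn. 2 every past state influences the next move, and the process is a chain of infinite order. Earl and Deem [3] gave a contraction condition for the convergence of such chains on finite spaces, and argued that adaptive integration converges. Their error terms include $m^2/t$ and $m^{-1/2}$ for a block length $m$, and so give at best $t^{-1/5}$. Their argument uses the fact that the bias leaves the distribution at fixed $\lambda$ unchanged. A bin of positive width has no such property. The estimate $a_k$ tilts the distribution inside the bin, and thereby changes the very average that it estimates.

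Rigorous theories of chains that interact with their empirical density are due to Benaïm [4], who reduces the problem to a differential equation, and to Del Moral and Miclo [5], who obtain rates for weak interactions. For force biasing, mean-field equations with exact conditional averages are treated in [6, 7]. Ehrlacher, Lelièvre, and Monmarché [8] prove convergence along a single trajectory when the samples are reweighted, which removes the feedback just described.

The closest result for unweighted averages is that of Benaïm, Bréhier, and Monmarché [9]. They prove almost sure convergence of a kernel-smoothed Langevin scheme, provided that the kernel is sufficiently narrow. Their bound on the error of the limit vanishes only with the kernel width. For one order parameter, Zhang and Ma [10] observed that if the residual force averages to zero in a bin, then the free energy difference across that bin is exact. They do not prove that the running average reaches this point.

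We make no assumption that the bins or the feedback are small. In Sec. 2 we give a convergence condition, and exact rates, for chains driven by binned averages on general state spaces. In Sec. 3 we prove the main result, Theorem 3: uniqueness of the fixed point and convergence to it hold for every potential precisely when $d\le2$ or the windows are ellipsoids. We then show that the outcome can be random for cubes, and we compute the convergence exponent for $d=1$. Sec. 4 describes the consequences and the limits of these results.

## 2 Theory

In this section $S_1,\dots,S_K$ are any disjoint measurable sets, and $f$ is any measurable function with values in a compact convex set $A_0\subset\mathbb R^d$. The state $X_0$ and the vector $a(0)\in A=A_0^K$ are arbitrary. Given the history $\mathcal F_{t-1}$, the state $X_t$ has law $P_{a(t-1)}(X_{t-1},\cdot)$. We assume that there are an integer $m$, constants $c,C>0$, and a probability measure $\nu$ such that

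$$
P_a^m(x,\cdot)\ge c\,\nu,\qquad \|P_a(x,\cdot)-P_b(x,\cdot)\|_{TV}\le C|a-b| \tag{5}
$$

for all $x$ and all $a,b\in A$. We write $\pi_a$ for the invariant law of $P_a$, and we assume that $\pi_a(S_k)>0$.

These conditions correspond to the irreducibility and smoothness assumed in [3]. For Eqn. 4 the second inequality is automatic. The first holds whenever it holds for the accepted moves of the unbiased chain, because a bounded bias changes acceptance probabilities by a bounded factor. Random-walk Metropolis with bounded $U$ on a box or a torus is an example.

Write $\rho_t=t^{-1}\sum_{s\le t}\delta_{X_s}$ for the simulated density, and set

$$
g_k(a)=\frac{\pi_a(w_kf)}{\pi_a(w_k)},\qquad h_k(a)=g_k(a)-a_k. \tag{6}
$$

We first control the failure of balance by the standard Poisson equation method [11].

**Lemma 1.** *Let $G_a(x)$ be bounded, measurable, and Lipschitz in $a$ uniformly in $x$, with $\pi_a(G_a)=0$. Then there are uniformly bounded martingale differences $D_s$ such that*

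$$
\sum_{s\le t}G_{a(s-1)}(X_s)=\sum_{s\le t}D_s+O(\log t). \tag{7}
$$

*In particular, the left side is almost surely $O(\sqrt{t\log t})$.*

*Proof.* Let $\Pi_a\varphi=\pi_a(\varphi)$. By the first part of Eqn. 5, the series

$$
Z_a=\sum_{j\ge0}(P_a-\Pi_a)^j=(I-P_a+\Pi_a)^{-1}
$$

converges in operator norm on bounded functions, uniformly in $a$. The identity $\pi_a-\pi_b=\pi_a(P_a-P_b)Z_b$ shows that $\pi_a$ is Lipschitz in total variation. The resolvent identity then shows that $Z_a$ is Lipschitz.

Thus $\hat G_a=Z_aG_a$ is bounded and Lipschitz in $a$, and $\hat G_a-P_a\hat G_a=G_a$. With $a=a(s-1)$, put $D_s=\hat G_a(X_s)-P_a\hat G_a(X_{s-1})$. Then

$$
G_a(X_s)-D_s=P_a\hat G_a(X_{s-1})-P_a\hat G_a(X_s).
$$

These terms telescope, up to a multiple of $1+\sum_{s\le t}|a(s)-a(s-1)|$. The $n$th visit to $S_k$ changes $a_k$ by $O(1/n)$, so this remainder is $O(\log t)$. The last assertion follows from Azuma's inequality and the Borel–Cantelli lemma. ∎

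The following condition is a form of the differential equation method [4]. It requires no knowledge of how often the different bins are visited.

**Theorem 1.** *Let $L$ be a Lipschitz function on $A$ that vanishes at $a^*$ and is positive elsewhere. Suppose that, for every $a\ne a^*$ and all $r_1,\dots,r_K>0$, the vector $v=(r_kh_k(a))_k$ satisfies*

$$
\liminf_{\varepsilon\downarrow0}\frac{L(a+\varepsilon v)-L(a)}{\varepsilon}<0. \tag{8}
$$

*Then $a(t)\to a^*$ almost surely. For every bounded measurable $\varphi$, also $\rho_t(\varphi)\to\pi_{a^*}(\varphi)$ almost surely.*

*Proof.* Put $B_k=N_ka_k$ and $p=\min_{a,k}\pi_a(S_k)>0$. By Lemma 1, almost surely

$$
N_k(t)=\sum_{s\le t}\pi_{a(s-1)}(w_k)+o(t),\qquad B_k(t)=\sum_{s\le t}\pi_{a(s-1)}(w_kf)+o(t). \tag{9}
$$

Fix such a trajectory, and let $\Omega$ be the compact set of limit points of $a(t)$. Suppose that $\Omega\neq\{a^*\}$. Then $L$ attains its maximum over $\Omega$ at some $b\ne a^*$. Choose $t_j\to\infty$ with $a(t_j)\to b$.

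By the Arzelà–Ascoli theorem, along a subsequence $N_k(\lfloor\tau t_j\rfloor)/t_j$ and $B_k(\lfloor\tau t_j\rfloor)/t_j$ converge locally uniformly to Lipschitz functions $n_k(\tau)\ge p\tau$ and $\beta_k(\tau)$. For $\tau>0$, the path $\alpha=(\beta_k/n_k)_k$ is the locally uniform limit of $a(\lfloor\tau t_j\rfloor)$. It therefore lies in $\Omega$, and $\alpha(1)=b$.

Eqn. 9 gives $n_k'=\pi_\alpha(w_k)$ and $\beta_k'=\pi_\alpha(w_kf)$, so

$$
\alpha_k'=\frac{\pi_\alpha(w_k)}{n_k}\,h_k(\alpha).
$$

Near $\tau=1$ the function $L\circ\alpha$ is Lipschitz, and by Eqn. 8 its derivative is negative wherever it exists. Hence $L(\alpha(\tau))>L(b)$ for $\tau$ slightly below $1$, contradicting the choice of $b$.

The statement about $\rho_t$ follows from Lemma 1 with $G_a=\varphi-\pi_a(\varphi)$. ∎

On a finite space, take $K=1$, $S_1=\mathcal X$, and $f(x)=\delta_x$, so that $a(t)=\rho_t$. If the contraction condition of [3] holds in a norm, then the distance to the fixed point satisfies Eqn. 8. Theorem 1 asks only for comparison with the fixed point, and not for contraction of every pair of densities.

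We next find the rate for scalar averages. The threshold $1/2$ below is familiar from stochastic approximation [12], and the last part of the proof is in the spirit of [13].

**Theorem 2.** *Let $d=1$ and $a^*\in A$, and suppose that*

$$
h_k(a)=-\Gamma_k(a_k)\,(a_k-a_k^*), \tag{10}
$$

*where each $\Gamma_k$ is positive and Lipschitz. Put $\gamma_k=\Gamma_k(a_k^*)$ and $p_k=\pi_{a^*}(S_k)$. Let $(\sigma_{kl})$ be the asymptotic covariance matrix of the observables $w_k(f-a_k^*)$ for the stationary chain $P_{a^*}$. Then $a(t)\to a^*$ almost surely, and:*

*(i) The variables $\sqrt t\,(a_k(t)-a_k^*)$ with $\gamma_k>1/2$ converge jointly in law to a centered Gaussian vector with covariance*

$$
\frac{\sigma_{kl}}{p_kp_l(\gamma_k+\gamma_l-1)}.
$$

*(ii) If $\gamma_k=1/2$, then $\sqrt{t/\log t}\,(a_k(t)-a_k^*)$ converges in law to $\mathcal N(0,\sigma_{kk}/p_k^2)$.*

*(iii) If $\gamma_k<1/2$, then $t^{\gamma_k}(a_k(t)-a_k^*)$ converges almost surely to a finite limit. If $\sigma_{kk}>0$, this limit is almost surely nonzero.*

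*Proof.* Theorem 1, with $L=\sum_k|a_k-a_k^*|$, gives $a(t)\to a^*$ and $N_k(t)/t\to p_k$. Apply Lemma 1 to $G^k_a=w_k(f-g_k(a))$. The conditional covariance of $D^k_s$ and $D^l_s$ is

$$
P_a(\hat G^k_a\hat G^l_a)-(P_a\hat G^k_a)(P_a\hat G^l_a),
$$

evaluated at $a(s-1)$ and $X_{s-1}$. This function is continuous in $a$ in the supremum norm. By Theorem 1, its time average converges almost surely to its stationary mean at $a^*$, which is $\sigma_{kl}$.

Fix $k$ and drop it from the notation. Let $\delta_n$ be the error $a_k-a_k^*$ after the $n$th visit, and let $\xi_n$ be the value of $G$ at that visit. With $\Gamma_n=\Gamma(a_k^*+\delta_{n-1})$, Eqn. 2 reads

$$
\delta_n=(1-\Gamma_n/n)\,\delta_{n-1}+\xi_n/n.
$$

By Lemma 1, $\Xi_n=\xi_1+\dots+\xi_n=O(\sqrt{n\log n})$. The corrected error $\tilde\delta_n=\delta_n-\Xi_n/n$ obeys

$$
\tilde\delta_n=\Bigl(1-\frac{\Gamma_n}n\Bigr)\tilde\delta_{n-1}+\frac{(1-\Gamma_n)\,\Xi_{n-1}}{n(n-1)}.
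$$

Put $\eta=\tfrac34\min(\gamma,\tfrac12)$. Since $\Gamma_n\to\gamma>\eta$, the sequence $n^\eta|\tilde\delta_n|$ eventually increases by at most summable amounts. Thus $\delta_n=O(n^{-\eta})$, and $\Gamma_n-\gamma=O(n^{-\eta})$. For $y_n=n^\gamma\delta_n$ we obtain

$$
y_n-y_{n-1}=n^{\gamma-1}\xi_n+\varepsilon_ny_{n-1},\qquad \varepsilon_n=O(n^{-1-\eta}). \tag{11}
$$

The last term is $O(n^{\gamma-1-2\eta})$. It is summable if $\gamma\le1/2$, and its partial sums are $o(n^{\gamma-1/2})$ if $\gamma>1/2$.

In the original time variable,

$$
\sum_{n\le N(t)}n^{\gamma-1}\xi_n=\sum_{s\le t}q_s\,G_{a(s-1)}(X_s),\qquad q_s=(N(s-1)+1)^{\gamma-1}.
$$

The weights are predictable, with $q_s\sim(p_ks)^{\gamma-1}$ and $q_{s+1}-q_s=O(s^{\gamma-2})$. We replace $G$ by $D_s$, using Eqn. 7 and summation by parts. For $\gamma>1/2$ the resulting error is $o(t^{\gamma-1/2})$. For $\gamma\le1/2$ it is a convergent series with tail $O(t^{\gamma-1}\log t)$.

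We use the martingale central limit theorem [14, Corollary 3.1]: a square-integrable martingale array is asymptotically $\mathcal N(0,v)$ if it satisfies the conditional Lindeberg condition and its total conditional variance tends in probability to the constant $v$. For the sums $\sum_{s\le t}q_sD_s$, summation by parts gives conditional covariances

$$
(\sigma_{kl}+o(1))\,p_k^{\gamma_k-1}p_l^{\gamma_l-1}\sum_{s\le t}s^{\gamma_k+\gamma_l-2}
$$

when $\gamma_k,\gamma_l\ge1/2$. After division by $t^{\gamma-1/2}$, or by $\sqrt{\log t}$ when $\gamma=1/2$, the increments tend uniformly to zero. Since $\delta_{N(t)}=y_{N(t)}/N(t)^\gamma$, this proves (ii). Taking linear combinations proves (i).

Now let $\gamma<1/2$. The bound on $\Xi_n$ shows that $\sum n^{\gamma-1}\xi_n$ converges, with tail $O(n^{\gamma-1/2}\sqrt{\log n})$. Hence $y_n$ converges. On the event $E$ that its limit is zero, Eqn. 11 gives

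$$
\sup_{i\ge n}|y_i|\le O(n^{\gamma-1/2}\sqrt{\log n})+O(n^{-\eta})\sup_{i\ge n}|y_i|.
$$

On $E$, therefore, $y_n=O(n^{\gamma-1/2}\sqrt{\log n})$ and $\sum_{i>n}|\varepsilon_iy_{i-1}|=o(n^{\gamma-1/2})$. Summing Eqn. 11 between the times $t$ and $t^2$, we find that on $E$

$$
t^{1/2-\gamma}y_{N(t)}+T_t\to0,\qquad T_t=t^{1/2-\gamma}\sum_{t<s\le t^2}q_sD_s. \tag{12}
$$

Suppose that $\sigma_{kk}>0$ and $\mathbb P(E)>0$. Choose $E_t\in\mathcal F_t$ with $\mathbb P(E_t\triangle E)\to0$. Along a subsequence, and after a change of sign if necessary, the events $E_t'=E_t\cap\{y_{N(t)}\ge0\}$ have probability at least $\mathbb P(E)/3$.

Conditioning on $E_t'$ preserves the martingale property after time $t$, and it preserves convergence in probability. The conditional variance of $T_t$ tends to $\sigma_{kk}p_k^{2\gamma-2}/(1-2\gamma)>0$. Its increments are bounded by a multiple of $t^{1/2-\gamma}q_{t+1}$, which tends to zero. Thus $\mathbb P(T_t>1\mid E_t')$ has a positive limit. But $\mathbb P(E\mid E_t')\to1$, so Eqn. 12 forces this limit to be zero. This contradiction proves (iii). ∎

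If $P_{a^*}$ satisfies detailed balance, then $\sigma_{kk}>0$ unless $f=a_k^*$ almost everywhere on $S_k$. Indeed, $\sigma_{kk}$ is the integral of $(1+x)/(1-x)$ against the spectral measure of $w_k(f-a_k^*)$, and Eqn. 5 excludes the eigenvalue $-1$.

In the finite setting of [3], each $S_k$ is a level set of $\lambda$. Then $g_k$ is constant and $\Gamma_k=1$, so Theorem 2 gives almost sure convergence with Gaussian errors on the scale $t^{-1/2}$.

## 3 Application to Adaptive Integration

We return to Eqns. 1–3, with any kernels $P_a$ that preserve $\pi_a$ and satisfy Eqn. 5. The offsets cancel in Eqn. 6, so $h_k$ depends on $a_k$ alone. For a window $W$ and a slope $b$, the divergence theorem gives

$$
h(b)=\frac{\int_W(\nabla F-b)\,e^{b\cdot z-F}dz}{\int_We^{b\cdot z-F}dz}
=-\frac{J(b)}{\int_We^{b\cdot z-F}dz},\qquad
J(b)=\int_{\partial W}\mathbf n\,e^{b\cdot z-F}dS, \tag{13}
$$

where $\mathbf n$ is the outer unit normal. For $d=1$ this is the identity of [10].

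Call $b$ *self-consistent* if $J(b)=0$. Such a slope is an average of $f$, so it lies in $A_0$. At least one exists, by Brouwer's theorem applied to $b\mapsto b+h(b)$ on $A_0$. The fixed points of the algorithm are exactly the distributions $\pi_a$ for which every $a_k$ is self-consistent.

**Theorem 3.** *For a compact convex set $W\subset\mathbb R^d$ with nonempty interior, the following are equivalent.*

*(a) For every smooth $F$, there is exactly one self-consistent slope.*

*(b) Either $d\le2$, or $W$ is an ellipsoid.*

*If every window satisfies (b), then for every $C^1$ free energy the algorithm has a unique fixed point $\pi_{a^*}$. From every initial condition, $a(t)\to a^*$ almost surely, and $\rho_t(\varphi)\to\pi_{a^*}(\varphi)$ almost surely for every bounded measurable $\varphi$.*

*Proof that (b) implies (a) and convergence.* We construct a norm $\|\cdot\|$, depending only on $W$, with the following property.

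> (P) For every $v\ne0$ and every subgradient $u$ of the norm at $v$, there is a number $c$ such that projection along $u$ onto the hyperplane $\{v\cdot z=c\}$ maps $W$ into itself.

The projection is well defined because $u\cdot v=\|v\|>0$.

For $d=1$, take the absolute value and project onto any point of $W$.

For the ellipsoid $(z-z_0)\cdot Q^{-1}(z-z_0)\le1$, take $\|v\|=(v\cdot Qv)^{1/2}$ and $c=v\cdot z_0$. Then $u$ is parallel to $Qv$. The projection fixes $z_0$ and is orthogonal for the inner product defined by $Q^{-1}$, so it maps $W$ into itself.

For $d=2$, let $R$ be rotation through a right angle. Let $\|v\|$ be the length of $Rv$ in the norm whose unit ball is $W-W$. (This is the antinorm of planar Minkowski geometry [15].) Write $Rv/\|v\|=z''-z'$ with $z',z''\in W$. Every subgradient at $v$ has the form $u=R^{T}\omega$, where

$$
\omega\cdot(z''-z')=1,\qquad \omega\cdot x\le1\quad\text{for all }x\in W-W.
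$$

Consequently $\omega\cdot z'\le\omega\cdot z\le\omega\cdot z''$ for all $z\in W$. Since $u\perp\omega$, the line through $z$ parallel to $u$ meets the chord $[z',z'']$. This chord lies in $W$ and is perpendicular to $v$. Thus (P) holds with $c=v\cdot z'$.

Now let $b^*$ be self-consistent and let $b\ne b^*$. Apply (P) to $v=b-b^*$. A boundary point $z$ projects to $z-u\,(v\cdot z-c)/(u\cdot v)$, which lies in $W$. By convexity,

$$
(u\cdot\mathbf n)(v\cdot z-c)\ge0\qquad\text{on }\partial W. \tag{14}
$$

The integral of the left side over $\partial W$ is $(u\cdot v)\operatorname{vol}(W)>0$, so the inequality is strict on a set of positive area. Subtracting $e^c\,u\cdot J(b^*)=0$ from $u\cdot J(b)$, we obtain

$$
u\cdot J(b)=\int_{\partial W}(u\cdot\mathbf n)\,(e^{v\cdot z}-e^c)\,e^{b^*\cdot z-F}dS>0. \tag{15}
$$

This proves uniqueness.

The derivative of the norm at $v$ in the direction $h(b)$ is the maximum of $u\cdot h(b)$ over the compact set of subgradients. It is negative by Eqns. 13 and 15. With one such norm for each window, the function

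$$
L(a)=\sum_k\|a_k-a_k^*\|_k
$$

therefore satisfies Eqn. 8, and Theorem 1 gives convergence.

*Proof that (a) implies (b).* Let $d\ge3$. We first show that uniqueness forces the existence of projections like those in (P). Fix $v\ne0$, and consider the pairs

$$
\Bigl(\int_{\partial W}\mathbf n\,\phi\,dS,\ \int_{\partial W}\mathbf n\,e^{v\cdot z}\phi\,dS\Bigr)\in\mathbb R^{2d},
$$

as $\phi=e^{-F}$ ranges over the smooth positive functions. They form a convex set. This set omits the origin, since otherwise both $0$ and $v$ would be self-consistent for some $F$. By separation there is a nonzero pair $(u_0,u)$ such that the vector field $Y(z)=u_0+e^{v\cdot z}u$ has $\int_{\partial W}(Y\cdot\mathbf n)\,\phi\,dS\ge0$ for all such $\phi$. Hence

$$
Y(z)\cdot\mathbf n\ge0 \tag{16}
$$

almost everywhere on $\partial W$.

The boundary points with a unique unit normal have full measure, and the normal is continuous on that set. Thus Eqn. 16 holds at all these regular points. At an arbitrary boundary point $z$, every outer normal is a nonnegative combination of limits of normals at regular points tending to $z$. This follows from [16, Theorem 25.6], applied to the gauge of $W$ about an interior point. Eqn. 16 therefore holds for every outer normal at every boundary point.

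By Brouwer's theorem, some $z_0\in W$ is the nearest point of $W$ to $z_0-Y(z_0)$. Then $-Y(z_0)$ is either zero or an outer normal at $z_0$, and Eqn. 16 forces $Y(z_0)=0$. With $c=v\cdot z_0$, we conclude that

$$
Y(z)=(e^{v\cdot z}-e^c)\,u,\qquad u\ne0.
$$

Consider a line with direction $u$ through an interior point of $W$. It enters $W$ at a point where $u\cdot\mathbf n<0$ and leaves at a point where $u\cdot\mathbf n>0$. By Eqn. 16, $v\cdot z\le c$ at the first point and $v\cdot z\ge c$ at the second. The chord therefore meets the hyperplane $\{v\cdot z=c\}$. Some interior points lie off this hyperplane, so $u\cdot v\ne0$. Taking closures, we see that projection along $u$ onto the hyperplane maps $W$ into itself.

The linear part of this projection maps $W-W$ into itself, and its range is the hyperplane perpendicular to $v$. We now use the Blaschke–Kakutani theorem in its hyperplane form [17–19]. It states that an origin-symmetric convex body in $\mathbb R^d$, $d\ge3$, is an ellipsoid if every hyperplane through the origin is the range of a linear projection that maps the body into itself. Thus $W-W$ is an ellipsoid.

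It remains to treat $W$ itself, which was not assumed symmetric. The existence of the projections is affinely invariant, so we may take $W-W$ to be a ball. Their linear parts then have norm one and are orthogonal. For each $v\ne0$, therefore, orthogonal projection onto some hyperplane $\{v\cdot z=c(v)\}$ maps $W$ into itself.

For a unit vector $\theta$, the maximizer $x(\theta)$ of $\theta\cdot z$ on $W$ is unique, because a segment of maximizers would give a segment in the boundary of $W-W$. If $v\perp\theta$, the projection along $v$ preserves $\theta\cdot z$, and so it fixes $x(\theta)$. Hence $v\cdot x(\theta)=c(v)$.

For nonparallel $\theta$ and $\theta'$, it follows that $x(\theta)-x(\theta')$ lies in the span of $\theta$ and $\theta'$. The lines $x(\theta)+\mathbb R\theta$ and $x(\theta')+\mathbb R\theta'$ thus intersect. Three pairwise intersecting lines with independent directions are concurrent. Fix three such lines, and take their common point as the origin. Every other direction is independent of some two of the three, so all the lines pass through the origin.

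The gradient $x(\theta)$ of the support function of $W$ is now parallel to $\theta$. The support function is therefore constant on the unit sphere, and $W$ is a ball. ∎

An additional fixed point might be harmless if the simulation never approached it. For the usual cubic bins we show that the outcome can indeed be random, even with perfect sampling.

**Theorem 4.** *Let $d\ge3$. Take a single bin $\mathcal X=W=[0,1]^d$, with $\lambda(x)=x$, $U=F$, $f=\nabla F$, and $P_a(x,\cdot)=\pi_a$. There are a smooth $F$ and two disjoint compact sets such that, for each of them, $a(t)$ eventually remains in that set with positive probability. This holds from every initial condition.*

*Proof.* It suffices to take $d=3$, since $F$ may be independent of any further coordinates. Mark the point $(1,\frac18,\frac18)$ and its images under permutations of the coordinates and the reflection $z\mapsto(1,1,1)-z$. This places one point on each face. Choose a smooth function $\Phi$ with these symmetries and with $0\le\Phi\le1$. We require it to vanish at the six points and to equal $1$ at distance more than $0.01$ from them.

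Put $F=M\Phi$ and $b=My$, where $y\in[0.7,0.9]^3$, and let $s=y_2+y_3\in[1.4,1.8]$. We have $J_1(b)=I_1-I_0$, where $I_j$ is the integral of $e^{M(y\cdot z-\Phi)}$ over the face $z_1=j$. As $M\to\infty$, $M^{-1}\log I_j$ tends, uniformly in $y$, to the maximum of $y\cdot z-\Phi$ on that face.

On the face $z_1=1$ the maximum is $y_1+s-1$, because $s-1>s/8+0.02$. On the face $z_1=0$ it lies between $7s/8$ and $7s/8+0.02$. Hence

$$
y_1-1+\frac s8-0.02\ \le\ \lim_{M\to\infty}\frac1M\log\frac{I_1}{I_0}\ \le\ y_1-1+\frac s8 .
$$

The limit is at most $-0.055$ when $y_1\le0.72$, and at least $0.035$ when $y_1\ge0.88$. Fix a large $M$. By symmetry, throughout the box $\mathcal B=M[0.7,0.9]^3$, the components of $h$ satisfy

$$
h_i>0\ \text{ if } y_i\le0.72,\qquad h_i<0\ \text{ if } y_i\ge0.88. \tag{17}
$$

The three components agree on the diagonal. They therefore vanish together at some $b^\circ$ in the interior of $\mathcal B'=M[0.72,0.88]^3$. For independent samples from $\pi_{b^\circ}$, the average of $f$ tends to $b^\circ$. The actual law of $(X_1,\dots,X_n)$ has the same null sets as that product law. Thus $\mathbb P(a(n)\in\mathcal B')>0$ for all large $n$.

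After time $n$,

$$
a(t)-a(t-1)=\frac{h(a(t-1))+\xi_t}{t},
$$

where the $\xi_t$ are bounded martingale differences. For large $n$, every step is shorter than $0.01M$. By Doob's inequality, with conditional probability at least $1/2$, so is every sum of $\xi_t/t$ over a time interval after $n$.

On this event a path starting in $\mathcal B'$ cannot leave $\mathcal B$. Suppose that its first exit had $y_i<0.7$. Just after its last passage below $0.72$ we have $y_i>0.71$. From then on the drift of $y_i$ is positive by Eqn. 17, and the noise lowers $y_i$ by less than $0.01$, a contradiction. Exits with $y_i>0.9$ are excluded in the same way.

Finally, the reflection symmetry gives $h(-b)=-h(b)$, so the same argument applies to $-\mathcal B$. ∎

We now specialize to one order parameter, the case of [1, 3]. Let $z_0<\dots<z_K$ be any grid, with windows $[z_{k-1},z_k]$ of widths $\Delta_k$. Let $\hat F_t=V_{a(t)}$ be the integrated force histogram, normalized by $\hat F_t(z_0)=0$. Write $F_{\rm lin}$ for the piecewise linear interpolant of $F$ on the grid.

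**Theorem 5.** *On every grid, almost surely $\hat F_t(z_k)\to F(z_k)-F(z_0)$ for all $k$. The conclusions of Theorem 2 hold with*

$$
a_k^*=\frac{F(z_k)-F(z_{k-1})}{\Delta_k},\qquad
\frac1{\gamma_k}=\frac1{\Delta_k}\int_{z_{k-1}}^{z_k}e^{F_{\rm lin}(z)-F(z)}\,dz. \tag{18}
$$

*For Metropolis sampling, $\sigma_{kk}>0$ whenever $\gamma_k\ne1$. In particular, if $\gamma=\min_k\gamma_k<1/2$, then the largest error at the grid points, multiplied by $t^\gamma$, converges almost surely to a finite positive limit.*

*Proof.* With $\delta=a_k-a_k^*$, Eqn. 13 becomes

$$
h_k=-\frac{e^{\delta\Delta_k}-1}{\int_{z_{k-1}}^{z_k}e^{\delta(z-z_{k-1})+F_{\rm lin}(z)-F(z)}\,dz}.
$$

This has the form of Eqn. 10, with $\Gamma_k$ smooth and positive. Letting $\delta\to0$ gives Eqn. 18.

If $\sigma_{kk}=0$ for a Metropolis kernel, then $f=a_k^*$ almost everywhere on $S_k$. By Eqn. 1, $F$ is then affine on the bin, and $\gamma_k=1$.

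The error at $z_k$ is $\sum_{l\le k}\Delta_l(a_l(t)-a_l^*)$, so the vector of errors is an invertible linear image of $a(t)-a^*$. Suppose that $\gamma<1/2$. The bound $\delta_n=O(n^{-\eta})$ in the proof of Theorem 2 holds, by the same argument, for every $\eta<\min(\gamma_l,1/2)$. The components with $\gamma_l>\gamma$ are therefore $o(t^{-\gamma})$ almost surely. Theorem 2(iii) applies to the remaining components and gives the last assertion. ∎

## 4 Discussion

The convergence in Theorem 3 comes from the geometry of the window. The norm that decreases along the averaged dynamics does not depend on the potential, which is why no restriction on the size of the bins is needed. The feedback may in fact be strong. In one dimension $g_k'(a_k^*)=1-\gamma_k$, and a barrier inside the bin can make $\gamma_k$ arbitrarily large. For $\gamma_k>2$, repeatedly replacing the estimate by its equilibrium average moves it away from the fixed point, yet the running average converges.

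A well inside a bin has a different effect. If $F$ lies at least $D$ below its chord on half of the bin, then $\gamma_k\le2e^{-D}$. The limit remains exact at the grid points, but the exponent of convergence is exponentially small in the depth of the well. If instead $F''\le\kappa$ with $\kappa>0$, then $F_{\rm lin}-F\le\kappa\Delta_k^2/8$. The condition $\kappa\Delta_k^2<8\log2$ thus guarantees the usual $t^{-1/2}$ rate.

With two order parameters, rectangular, triangular, hexagonal, and Voronoi grids all converge. With three or more, no polyhedral window has a unique fixed point for every potential. Theorem 3 also supplies a remedy: keep the grid and the bias, but collect forces only in an ellipsoid inscribed in each bin. Convergence then holds for every potential, in every dimension. Since $V_{a(t)}\to V_{a^*}$ uniformly, Boltzmann averages are recovered by reweighting $\rho_t$ with $e^{-V_{a(t)}(\lambda)}$.

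We have assumed bounded forces and uniform ergodicity, and our rates are asymptotic. For $d\ge2$ the results concern the binwise affine bias of Eqn. 3, and not the smoothed and projected biases of [8, 9]. For a general nonellipsoidal window we have proved that several fixed points can exist, while a random outcome has been proved only for cubes. Whether every such window admits a potential with a random outcome remains open.
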